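# Egalitarian Equilibria from Privately Observed Payoffs: The Worst-case Error Exponent for Two Players Is 5/12

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly repetition makes fair play stable when each of two players privately observes only its own noisy, bounded payoff. For any known stage game repeated $T$ times, we construct an $\epsilon$-Nash equilibrium that attains the egalitarian value to within $\epsilon=\tilde O(T^{-5/12})$. The bound does not depend on the game. For stochastic games with discount $\gamma$, the construction takes time polynomial in the size of the game, $1/(1-\gamma)$ and $\log T$. A family of $2\times2$ games, one for each $T$, shows that no strategies improve the exponent. The optimal exponent becomes $1/2$ if the players can talk. Error $\tilde O(T^{-1/2})$ is also achievable without talk if we ask for efficiency and give up fairness, and a larger exponent for that problem is PPAD-hard under randomized reductions.

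## 1 Problem Statement

Repeated stochastic games are a standard setting for agents that learn from rewards. Munoz de Cote and Littman (2008) showed how to compute an approximate equilibrium of such a game at its egalitarian point. Their solution uses infinitely many rounds and threats that respond to observed deviations. We ask how many rounds are needed when an agent's only evidence of a deviation is its own noisy reward.

Formally, in each round of a *stage game*, Players 1 and 2 choose stage strategies $x$ and $y$, with expected payoffs $u_i(x,y)\in[0,1]$. Player $i$ then privately observes a number $r_i\in[0,1]$ whose mean, given $(x,y)$ and all earlier events, is $u_i(x,y)$. The two observations may be correlated in any way. We assume that the convex hull $X$ of the payoff pairs is a polygon and that the minimax theorem holds for each player's payoff. Matrix games and finite perfect-recall games with partial information satisfy these assumptions.

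So does a finite *stochastic game* (Shapley, 1953) in which states are observed, rewards in $[0,1]$ are random and private, and a round continues after each step with probability $\gamma<1$. Here $u_i$ is $1-\gamma$ times the expected total reward in a round. The reward on the round's last step has mean $u_i$ and serves as $r_i$.

The stage game is played $T\ge2$ times, and both players know the game and $T$. Each maximizes its expected average payoff. A profile is an *$\epsilon$-equilibrium* if neither player can raise this average by more than $\epsilon$ by changing its strategy for the whole repeated game. As usual for Nash equilibria, threats need not be credible.

Let $v=(v_1,v_2)$ be the pair of minimax values. The *egalitarian value* is
$$e=\max_{z\in X}\min(z_1-v_1,\;z_2-v_2).$$
A profile is *$\epsilon$-egalitarian* if it is an $\epsilon$-equilibrium and gives each player $i$ at least $v_i+e-\epsilon$.

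Our problem is to find the smallest $\epsilon$ that $T$ rounds make possible in every game, and to compute strategies that achieve it. Write $L=\lceil\log_2T\rceil$. All constants hidden by $O(\cdot)$ are absolute.

**Theorem 1.** *For every stage game and every $z\in X$ with $z\ge v$, there is an $\epsilon$-equilibrium giving each player $i$ at least $z_i-\epsilon$, where $\epsilon=O(L^4T^{-5/12})$. It uses no communication or shared randomness. For stochastic games, an $O(L^4T^{-5/12})$-egalitarian profile can be computed in time polynomial in the size of the game, $1/(1-\gamma)$ and $L$.*

**Theorem 2.** *For each $T\ge1000$ there is a $2\times2$ game with no $\epsilon$-egalitarian profile for any $\epsilon<T^{-5/12}/(40L^{1/4})$, when the players randomize independently and see only their own actions and payoffs.*

Up to logarithmic factors, $\epsilon^{-12/5}$ rounds are therefore sufficient in every game and necessary in the worst case. The rate improves if we either allow talk or drop fairness.

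**Theorem 3.** *If the players can send free messages between rounds, Theorem 1 holds with error $O(L^4T^{-1/2})$, using $O(L^2)$ bits sent in one direction. For each $T\ge1000$ there is a $2\times2$ game in which no amount of talk yields an $\epsilon$-egalitarian profile with $\epsilon<1/(80\sqrt T)$.*

**Theorem 4.** *Without talk, every stage game has a Pareto-efficient $z\in X$ and an $\epsilon$-equilibrium giving each player $i$ at least $z_i-\epsilon$, where $\epsilon=O(L^4T^{-1/2})$. For stochastic games it can be computed within the time bound of Theorem 1. For every fixed $\zeta>0$, finding any $T^{-1/2-\zeta}$-equilibrium in polynomial-time strategies is PPAD-hard under randomized reductions, even for matrix games with $T$ in unary.*

## 2 Background

This section collects the tools we use and the closest earlier work.

### 2.1 Minimax Strategies

For each player $i$, fix a number $\hat v_i$ and two strategies. The *defensive* strategy $\delta_i$ guarantees $i$ at least $\hat v_i$. The opponent's *attack* strategy $\alpha_{-i}$ holds $i$ to at most $\hat v_i+1/T$. Thus $\hat v_i\le v_i\le\hat v_i+1/T$.

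In a stochastic game, value iteration (Shapley, 1953) supplies these objects within the time bound of Theorem 1. The strategies depend only on the current state.

### 2.2 Plans and Markov Decision Processes

A *plan* is a point $(a,b)\in X$ together with a *rate* $\lambda\ge1$ such that $(a,b)$ maximizes $u_1+\lambda u_2$ over $X$. The point is a mixture, with weights $p$ and $1-p$, of the payoffs of two maximizing profiles, which may coincide. Every profile satisfies
$$u_1(x,y)-a\le\lambda\,(b-u_2(x,y)), \tag{1}$$
with equality for the plan's two profiles.

To follow a plan in round $t$, a player uses its part of the first profile if $\lfloor pt\rfloor>\lfloor p(t-1)\rfloor$, and of the second otherwise. In any $n$ consecutive rounds, the number of uses of the first profile is within 1 of $pn$.

In a stochastic game, $X$ is a linear image of the occupancy polytope of the Markov decision process in which the players act jointly. The vertices of this polytope correspond to deterministic stationary profiles (Puterman, 1994). If one linear inequality is added, a basic optimal solution lies on an edge of the original polytope, so it mixes two such profiles. Linear programming therefore finds all the plans used below, with rates given by dual multipliers.

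### 2.3 Other Solutions for Repeated Games

Littman and Stone (2005) gave a polynomial-time folk theorem for two-player matrix games with observed actions. Munoz de Cote and Littman (2008) extended it to stochastic games by searching the frontier of $X$ with weighted objectives, as we also do. With three players, finding an equilibrium is PPAD-hard (Borgs et al., 2010).

Radner (1981) obtained $\epsilon$-equilibria of long principal–agent games by testing cumulative outcomes and punishing a failed test. Lehrer (1992) characterized the equilibrium payoffs of infinitely repeated two-player games with observable payoffs. Capitaine et al. (2026) study test-and-punish strategies when realized actions are public. Section 5.3 shows that, in our setting, a fixed schedule protected by a rarely triggered threat has worst-case error $\tilde\Omega(T^{-1/4})$.

Hörner and Takahashi (2016) and Sugaya and Wolitzky (2025) study convergence rates for exact equilibria of a fixed discounted game, with public signals or a mediator. Our question concerns approximate equilibria and bounds that hold uniformly over games. Awaya and Krishna (2016) show that talk can improve collusion under private monitoring. Theorems 2 and 3 quantify this effect in the worst case.

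We borrow several ideas:

- Incentives can be provided by moving payoffs along the frontier (Fudenberg et al., 1994).
- One penalty can settle many rounds of evidence (Abreu et al., 1991; Compte, 1998; Kandori & Matsushima, 1998).
- Actions can carry messages (Lehrer, 1992; Sugaya, 2022).
- A finite schedule can save the tempted player's favorite outcomes for last (Collina et al., 2023).
- Nearly uninformative signals make repeated play resemble one-shot play (Pai et al., 2014).

## 3 Algorithm Description

We first explain the exponent informally, ignoring logarithms. Player 2 cannot notice a change of $T^{-1/2}$ in its average payoff. By (1), such a change may be worth $\lambda T^{-1/2}$ to Player 1. A simple threat therefore suffices for rates up to $\Lambda=\epsilon\sqrt T$.

At a larger rate, Player 2 charges Player 1 for every shortfall it observes, including those caused by noise. The charge consists of extra time at a point of the frontier that Player 1 likes less. Within distance $\epsilon$ of Player 2's target there is room for a penalty of $\lambda\epsilon$. The penalty thus needs to be imposed only with probability about $T^{-1/2}/\epsilon$.

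Player 1 must be told when a penalty is imposed, and Player 2 tells it by attacking briefly. The attack lowers Player 1's payoff by at least $\Lambda\epsilon$, so it is noticed after $(\Lambda\epsilon)^{-2}$ rounds. The expected fraction of time spent on messages is
$$\frac{T^{-1/2}}{\epsilon}\cdot\frac{1}{(\Lambda\epsilon)^2\,T}=\epsilon^{-5}T^{-5/2},$$
which is at most $\epsilon$ when $\epsilon\ge T^{-5/12}$.

The rounds that follow a penalty decision also need enforcement. We handle them with a ladder of plans that are increasingly favorable to Player 1 and are played for shorter and shorter times. The ladder ends at a plan for which a simple threat suffices.

The algorithm has the following inputs:

- a point $z\in X$ that maximizes $u_1+\lambda^*u_2$ for some $\lambda^*\ge1$;
- *threats* $\alpha_1,\alpha_2$ with $u_1(x,\alpha_2)\le z_1+1/T$ and $u_2(\alpha_1,y)\le z_2+1/T$ for all $x,y$;
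- parameters $\Lambda\ge1$ and $\eta$, with $400L^3/\sqrt T\le\eta\le1$.

For a *depth* $d\ge0$, define
$$G(d)=\max\{a:(a,b)\in X,\ b\ge z_2-d\}.$$
Let $\mu(d)$ be an optimal multiplier of the constraint $b\ge z_2-d$. It is a supergradient of the concave function $G$ at $d$. Figure 1 builds plans $0,\dots,m$. We denote the payoffs of plan $j$ by $(a_j,b_j)$ and its rate by $\lambda_j$.

```
Define Ladder(z, λ*, Λ, η):
    If λ* ≤ Λ:
        Return m := 0 and plan 0 := z with rate λ*
    Let (a*, b*) maximize u_1 + Λ u_2 over X
    Let d* := z_2 - b*, and take μ(d*) := Λ
    Let m := the number of integers j ≥ 0 with 2^(j+1) η ≤ d*
    For j = 0, ..., m-1:
        Let d_k := 2^j η (1 + k/L) for k = 0, ..., L
        Choose k < L with μ(d_(k+1)) ≥ μ(d_k)/2
        Let plan j := (G(d_k), z_2 - d_k) with rate μ(d_k)
    Let plan m := (a*, b*) with rate Λ
    Return plans 0, ..., m
```
Figure 1: Choosing the plans.

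The rounds are divided into an *opening*, followed by *levels* $0,\dots,m-1$. Level $j$ consists of $3L$ *slots* of $n_j=\lfloor T/(12L\,2^j)\rfloor$ rounds each. The levels occupy at most $T/2$ rounds, and the opening takes the rest.

For $j<m$, let $s_j$ be $a_{j+1}$ minus Player 1's payoff when it follows plan $j+1$ against $\alpha_2$, averaged with that plan's weights. Define
$$D=\lceil2\sqrt{LT}\,\rceil,\qquad g_j=n_j(a_{j+1}-a_j),\qquad M_j=\lceil32L/s_j^2\rceil .$$
These are the tolerance for noise, the size of a penalty, and the length of a message. Figure 2 gives the strategies. A player who *quits* uses its threat in all remaining rounds.

```
Player 2:
    Let S := 0, and follow plan 0 during the opening
    For each level j, and for its slots q = 1, 2, ...:
        // Review
        Choose "repeat" with probability λ_j (D + S)/(g_j + λ_j D),
            and otherwise "release"; then let S := 0
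        If "release":
            Follow plan j+1 to the end of the level; go to the next level
        Elseif q = 2L:
            Quit
        Else:
            Play α_2 for M_j rounds      // Message
            Follow plan j for the rest of the slot
    After each round in which it follows a plan k:
        Let S := S + b_k - r_2; quit if |S| > D

Player 1:
    Let Y := 0, and follow plan 0 during the opening
    For each level j, and for its slots q = 1, 2, ...:
        Follow plan j+1 for M_j rounds   // Listen
        If r_1 averages at least a_(j+1) - s_j/2 over these rounds:
            Follow plan j+1 to the end of the level; go to the next level
        Else:
            Follow plan j for the rest of the slot
    After each round in which it follows a plan k:
        Let Y := Y + (a_k - r_1)/λ_k; quit if Y > D
```
Figure 2: The strategy profile.

## 4 Algorithm Analysis

We bound what each player can earn with any strategy, and then show that the profile comes close to both bounds. Payoffs in Claims 2–4 are totals over the $T$ rounds.

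We use the Azuma–Hoeffding inequality in the following form. A sum of $n$ martingale differences, each confined given the past to an interval of length $h$, exceeds $s$ with probability at most $\exp(-2s^2/(nh^2))$.

**Claim 1**: *Figure 1 returns plans with $m\le L$, $\lambda_m\le\Lambda$, $a_0\ge z_1$ and $z_2-2^{j+1}\eta\le b_j\le z_2$. For $j<m$,*
$$a_{j+1}-a_j\ge\frac{\lambda_j2^j\eta}{2L},\qquad a_{j+1}-z_1\ge\Lambda\,2^{j+1}\eta .$$

*Proof.* The case $\lambda^*\le\Lambda$ is immediate. Otherwise,
$$(a^*-z_1)+\Lambda(b^*-z_2)\ \ge\ 0\ \ge\ (a^*-z_1)+\lambda^*(b^*-z_2),$$
which gives $b^*\le z_2$ and $a^*\ge z_1$. We have $G(0)=z_1$ and $G(d^*)=a^*$, and $\Lambda$ is a supergradient at $d^*$. By concavity, $\mu$ is nonincreasing and $\Lambda\le\mu(d)\le1/d$ for $0<d\le d^*$. Complementary slackness shows that $(G(d),z_2-d)$ with rate $\mu(d)$ is a plan.

For $j<m$ we have $\mu(d_0)/\mu(d_L)\le1/\eta<2^L$, so the required index $k$ exists. Plan $j+1$ has depth at least $2^{j+1}\eta\ge d_{k+1}$. Hence
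$$a_{j+1}-a_j\ge G(d_{k+1})-G(d_k)\ge\mu(d_{k+1})\,2^j\eta/L\ge\lambda_j2^j\eta/(2L).$$
The second inequality of the claim holds because $G$ has slope at least $\Lambda$ on $[0,d^*]$. Finally, the definition of $m$ gives $d^*<2^{m+1}\eta$ and $2^m\le1/\eta$. ∎

The bounds on $\eta$ imply $\sqrt T\ge400L^3$ and $n_j\ge T/(24L\,2^j)$. Put
$$\rho=\frac{96L^2D}{\eta T}\le\frac{193L^{5/2}}{\eta\sqrt T}\le\frac12 .$$
Claim 1 then gives
$$g_j\ge\frac{2\lambda_jD}{\rho}\ge4\lambda_jD,\qquad \Lambda2^j\eta\le s_j\le1,\qquad M_j\le\frac{33L}{(\Lambda2^j\eta)^2}<n_j. \tag{2}$$
So each message fits in its slot. Since $|S|\le D$ at every review, the probability of a repeat lies in $[0,\rho]$.

**Claim 2**: *Against Player 1's strategy, Player 2's expected total is at most $Tz_2+D+2$.*

*Proof.* While Player 1 follows plan $k$, inequality (1) gives $u_2\le z_2+(a_k-u_1)/\lambda_k$. The last term is the expected increment of $Y$, and $Y$ never exceeds $D+1$. After Player 1 quits, $u_2\le z_2+1/T$. ∎

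Player 1's incentives need a more precise account. At any moment up to and including the one at which Player 2 quits, imagine that all future reviews end in release. Add up $a_k$ over the remaining rounds, where $k$ is the plan then scheduled, counting a repeated slot of level $j$ as plan $j$ throughout. For each of those future reviews, subtract $\lambda_jD$, where $j$ is its level. Call the result the *promise* $\Psi$, and let $V$ be its initial value.

**Claim 3**: *We have $V\ge Tz_1$. Against Player 2's strategy, Player 1's expected total is at most $V+\Lambda(D+1)+1$.*

*Proof.* Give each round an *entry*:

- $a_k+\lambda_k(b_k-r_2)$ if Player 2 follows plan $k$;
- $a_j$ during a message in level $j$;
- $z_1$ after Player 2 quits.

By (1) and the assumption on $\alpha_2$, Player 1's expected payoff in a round is at most the expected entry plus $1/T$.

Let $J$ be Player 2's current plan, with $J=j$ during a message in level $j$. Consider the quantity
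$$(\text{sum of entries so far})+\Psi-\lambda_JS .$$
Playing a round leaves it unchanged. At a review in level $j$, resetting $S$ adds $\lambda_jS$. A release removes one future review and adds $\lambda_jD$ to $\Psi$. A repeat leaves the number of future reviews unchanged and lowers $\Psi$ by $g_j$. The change at a review is therefore
$$\xi=\lambda_j(D+S)-(g_j+\lambda_jD)\,\mathbf 1[\text{repeat}],$$
which has conditional mean zero. Let $\Xi$ be the sum of these boundedly many changes, so $E\,\Xi=0$. If Player 2 quits or the game ends after $\tau$ rounds, then at that moment
$$(\text{sum of the first }\tau\text{ entries})=V+\Xi+\lambda_JS-\Psi. \tag{3}$$

The promise counts at least $z_1$ for each remaining round. For each level $k\ge J$, it counts exactly one review. It also counts at least one slot of plan $k+1$, because at most $2L$ of that level's $3L$ slots are repeated. Thus, at every moment up to $\tau$,
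$$\Psi-(\text{rounds remaining})\,z_1\ \ge\ \sum_{k=J}^{m-1}(g_k-\lambda_kD)\ \ge\ 3D\sum_{k=J}^{m-1}\lambda_k. \tag{4}$$
At the start of the game this gives $V\ge Tz_1$.

By (3), the sum of all $T$ entries is $V+\Xi+\lambda_JS$ minus the left side of (4) at time $\tau$. Also $|S|\le D+1$. If $J<m$, the left side of (4) is at least $\lambda_J|S|$. If $J=m$, it is nonnegative and $\lambda_J|S|\le\Lambda(D+1)$. Taking expectations proves the claim. ∎

Let $c\in[0,1]$ satisfy $u_2(x,\alpha_2)\ge z_2-c$ for all $x$. This number bounds the cost to Player 2 of one round of a message, and $c=1$ is always allowed.

**Claim 4**: *When both players follow Figure 2, Player 1's expected total is at least $V-3\Lambda D$. Player 2's is at least*
$$Tz_2-O(L\eta T)-\frac{88\,c\rho L}{(\Lambda\eta)^2}.$$

*Proof.* We compare the real play with a *guided* play. In it, Player 1 follows Figure 2, except that it never quits and each listening test is replaced by the true outcome of the review. Its behavior after Player 2 quits is arbitrary. Call a guided play *good* if the following hold.

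1. For both $i$ and every interval $I$ of rounds, $|\sum_{I}(r_i-u_i)|\le\sqrt{2L|I|}$.
2. Every initial sum of the terms $(u_1-r_1)/\lambda_k$, up to round $\tau$, is at most $\sqrt{2LT}$. Here $k$ is Player 1's plan in the round.
3. No level has $2L$ repeats.

By Azuma–Hoeffding and a union bound, the play fails to be good with probability at most $6/T^2+m\rho^{2L}\le1/T$.

We first show that, under the natural coupling, a good guided play coincides with the real play.

The rounds counted in $S$ are consecutive, and both players follow one plan in them. So $|S|\le\sqrt{2LT}+1\le D$, and Player 2 never quits.

The average in a listening test is within $\sqrt{2L/M_j}+1/M_j<s_j/2$ of $a_{j+1}$ after a release, and within the same distance of $a_{j+1}-s_j$ after a repeat. So every test is correct.

To bound $Y$, consider the terms $(a_k-u_1)/\lambda_k$. There are at most $1+2Lm$ stretches of jointly followed plans, and each contributes at most 1. A message in level $j$ contributes at most $s_jM_j+1\le32L/(2^j\eta)+2$, and each level has fewer than $2L$ messages. The same bounds hold for unfinished stretches and messages. All contributions together are at most
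$$128L^2/\eta+7L^2\le\sqrt T/2. \tag{5}$$
Hence $Y\le\sqrt{2LT}+\sqrt T/2\le D$, and the real Player 1 never quits either.

It follows that expected totals in the real and guided plays differ by at most 1. It remains to bound the guided totals.

*Player 1.* Equality holds in (1) whenever both players follow a plan, so in those rounds the expected payoff equals the expected entry. A message gives Player 1 at most $s_jM_j+1$ less than its entries. By (5), these losses total at most $D$.

In a good play, $\tau=T$, $J=m$ and $\Psi=0$, so (3) is at least $V+\Xi-\Lambda D$. In any play, (3) is at least $V+\Xi-\Lambda(D+1)-2T$. This uses $\Psi\le T$ and the fact that (4) gives $\lambda_J|S|\le T$ when $J<m$. Player 1's real expected total is therefore at least
$$V-\Lambda(D+1)-D-3\ \ge\ V-3\Lambda D.$$

*Player 2.* Relative to $z_2$ per round, the plan in the opening loses at most $2\eta T$. The plans in level $j$ lose at most $3Ln_j2^{j+2}\eta\le\eta T$. Rounding the plan frequencies loses at most $1+2Lm$, and plays that are not good lose $O(1)$ in expectation. These losses sum to $O(L\eta T)$.

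The expected number of messages in a level is at most $\rho+\rho^2+\dots\le2\rho$. By (2), messages cost at most $2c\rho\sum_jM_j\le88c\rho L/(\Lambda\eta)^2$ in expectation. ∎

Together, Claims 2–4 show that the profile is an $\epsilon$-equilibrium giving each player $i$ at least $z_i-\epsilon$, where
$$\epsilon=O\!\left(L\eta+\Lambda\sqrt{L/T}+\frac{c\,L^{7/2}}{\Lambda^2\eta^3T^{3/2}}\right). \tag{6}$$
The last term is absent if no messages are sent. We now choose the inputs. In each case $\eta$ is rounded up to a multiple of $1/T$. If $\eta>1$, the asserted error bound is trivial.

**Proof of Theorem 1.** Replace the target by a maximizer $z$ of $u_1+u_2$ among the points of $X$ that dominate it. By duality, $z$ maximizes over $X$ a weighted sum with positive weights. Exchanging the players if necessary, we may take $\lambda^*\ge1$. Use the attack strategies as threats, and set
$$\eta=400L^3T^{-5/12},\qquad\Lambda=\lceil T^{1/12}\rceil,\qquad c=1.$$
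Then (6) is $O(L^4T^{-5/12})$.

For the egalitarian problem, take as the target a maximizer of $\min_i(z_i-\hat v_i)$. It dominates $\hat v$, so the attack strategies are valid threats, and it satisfies $z_i\ge v_i+e-1/T$. The computation consists of two zero-sum games and $O(L^2)$ linear programs. ∎

**Upper bound in Theorem 3.** Let Player 2 announce the outcome of each review, and set $M_j=0$. The announcements replace the listening tests and use at most $2Lm$ bits. Claims 2–4 hold with the message terms removed. In particular, Claim 2 holds whatever Player 2 announces. Take $\Lambda=1$ and $\eta=400L^3/\sqrt T$. ∎

**Upper bound in Theorem 4.** Again take $\Lambda=1$ and $\eta=400L^3/\sqrt T$. Let $C$ maximize $u_1+u_2$ over $X$. If $C\ge\hat v$, use $z=C$, $\lambda^*=1$ and the attack strategies. Then $m=0$ and there are no messages.

Otherwise we may assume $C_2<\hat v_2$. Let $z$ maximize $u_1$ subject to $u_2\ge\hat v_2$, with multiplier $\lambda^*$. Comparing the optimality of $z$ and of $C$ gives $(\lambda^*-1)(z_2-C_2)\ge0$. Hence $\lambda^*\ge1$, so $z$ is Pareto efficient and $z_2=\hat v_2$.

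Let Player 1's threat be its attack strategy, and let Player 2's threat be its *defensive* strategy $\delta_2$. For every $x$ we have $u_2(x,\delta_2)\ge z_2$, so the definition of $z$ gives $u_1(x,\delta_2)\le z_1$. The threat is therefore valid and has $c=0$. Now apply (6). ∎

## 5 Lower Bounds

Our main examples are the games $H(\beta,w)$, for $0<w\le\beta\le1/8$. The realized payoffs are independent bits with the following means, and each player sees only its own bit.

| | wait | strike |
|---|---|---|
| **work** | $\frac12+\beta,\ \ \frac12+w$ | $\frac12,\ \ 0$ |
| **shirk** | $\frac12+2\beta,\ \ \frac12$ | $\frac12,\ \ 0$ |

Here $v=(\frac12,\frac12)$ and $e=w$. Call a profile *fair* if Player 2 receives at least $\frac12+\frac w2$. Every $\epsilon$-egalitarian profile with $\epsilon\le w/2$ is fair.

Let $F$ be the fraction of rounds in which Player 1 works, and $Q$ the fraction in which Player 2 strikes. Player 2 receives at most $\frac12+w\,EF-\frac12EQ$. A fair profile therefore has
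$$f:=EF\ge\tfrac12,\qquad EQ\le w. \tag{7}$$
Under any profile, Player 1's average payoff $\bar u_1$ satisfies
$$2-EF-2EQ\ \le\ (\bar u_1-\tfrac12)/\beta\ \le\ 2-EF. \tag{8}$$

We use two standard facts about relative entropy. The relative entropy of a bit of mean $p$ with respect to a bit of mean $p'$ is at most $(p-p')^2/(p'(1-p'))$. Also, if the relative entropy between two laws $P$ and $P'$, in either order, is at most $\kappa$, then
$$E_Ph\le2E_{P'}h+2\kappa\qquad\text{for all }0\le h\le1. \tag{9}$$
Indeed, $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ pointwise, and $\sum(\sqrt p-\sqrt{p'})^2$ is at most either relative entropy.

The *$\theta$-thinning* of a strategy for Player 1 simulates that strategy, but replaces each prescribed "work" by "shirk" with probability $\theta$. After a replacement, it feeds the simulation the true payoff bit with probability $\frac12$, and a fair coin otherwise. Against either action of Player 2, this bit has the law it would have had after working.

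The *record* of a play consists of the prescribed actions, the bits fed to the simulation, and Player 2's actions and payoffs. Thinning changes its law in only one way. After a prescribed (work, wait), Player 2's bit has mean $\frac12+(1-\theta)w$.

**Claim 5**: *If $\theta w\le1/(16\sqrt{TL})$, then every function $h$ of the record with values in $[0,1]$ satisfies $E_{\rm thinned}\,h\le2\,E\,h+T^{-2}$.*

*Proof.* The log-likelihood ratio of the thinned law to the original law is a sum of $T$ terms. Each has absolute value at most $4\theta w$. Under the thinned law, each has conditional mean at most $6(\theta w)^2$, and these means sum to less than $0.03$. By Azuma–Hoeffding, the sum exceeds $0.53<\ln2$ with probability at most $\exp(-2L)\le T^{-2}$. Outside that event the likelihood ratio is at most 2. ∎

### 5.1 Without Talk

To prove Theorem 2, take
$$w=\frac{T^{-5/12}}{20L^{1/4}},\qquad\beta=\frac{T^{-1/3}}{12},\qquad\theta=24\,wT^{1/3}.$$
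Then $\theta\le1$, $\beta\theta=2w$ and $\theta w=0.06/\sqrt{TL}$. Fix a fair $\epsilon$-equilibrium, and let $P$ be the law of its record. We show that $\epsilon\ge w/2$.

The difficulty is that Player 1's strategy might react strongly to faint signals. Thinning it could then cause more work than it saves. We therefore thin fixed sequences of actions.

For an action sequence $\sigma$ of Player 1, let $F(\sigma)$ be its fraction of work. Let $q(\sigma)$ be the expected value of $Q$ when $\sigma$ is played against Player 2's strategy. The $\theta$-thinning of $\sigma$ gains at most $\epsilon$ over the equilibrium. By (8) and Claim 5, every $\sigma$ therefore satisfies
$$\phi(\sigma):=\max\{0,\ f-\epsilon/\beta-(1-\theta)F(\sigma)\}\ \le\ 4q(\sigma)+2T^{-2}. \tag{10}$$

Now let Player 1 run its equilibrium strategy on artificial bits, drawn as if Player 2 always waited. Let $P^\circ$ be the law of the resulting record. Under $P^\circ$, the sequence $\sigma$ is generated with no input from Player 2. Hence $E_{P^\circ}q(\sigma)=E_{P^\circ}Q$.

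The two laws differ only in the bits fed to Player 1 during strikes. By the chain rule and (7), the relative entropy of $P$ with respect to $P^\circ$ is at most
$$\kappa=wT\cdot\frac{(2\beta)^2}{3/16}\le\frac{\theta}{144}.$$

We apply (9) to $Q$, then (10), and then (9) to $\phi$:
$$E_{P^\circ}Q\le2w+2\kappa,$$
$$E_{P^\circ}\phi\le8w+8\kappa+2T^{-2},$$
$$E_P\,\phi\le16w+18\kappa+4T^{-2}.$$
For $T\ge1000$ we have $16w+4T^{-2}\le30w\le\theta/8$. Thus $E_P\phi\le\theta/4$.

On the other hand, $E_PF=f$, so $E_P\phi\ge\theta f-\epsilon/\beta\ge\theta/2-\epsilon/\beta$. It follows that $\epsilon\ge\beta\theta/4=w/2$. ∎

### 5.2 With Talk

For the lower bound in Theorem 3, take $\beta=w=1/(20\sqrt T)$ and include all messages in the record. Given a fair profile, let Player 1 use its $1$-thinning, so that it never works.

The relative entropy between the two laws of the record is at most $6w^2T=0.015$. By (7) and (9), the deviation has $EQ\le2w+0.03\le\frac18$. By (8), it gains at least $\beta/4=1/(80\sqrt T)$. ∎

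### 5.3 Fixed Schedules

The same games show that the random penalties in Figure 2 cannot be replaced by a rarely triggered threat. Let $T\ge1000$, and take $\beta=\frac18$, $w=(TL)^{-1/4}/20$ and $\theta=25w$. Suppose that, in a fair profile, Player 1 follows one fixed action sequence except with probability at most $w$.

That sequence has a work fraction of at most $f+w$. Now thin Player 1's strategy. By Claim 5, the expected fraction of prescribed work is at most $f+3w+T^{-2}$, and $EQ\le2w+T^{-2}$. By (8), Player 1 gains at least
$$\beta\,(\theta/2-7w-3T^{-2})\ \ge\ w/4\ =\ (TL)^{-1/4}/80.$$

### 5.4 Arbitrary Equilibria

It remains to prove the hardness statement in Theorem 4. Finding a $1/n$-approximate Nash equilibrium of an $n\times n$ game $(A,B)$ with entries in $[0,1]$ is PPAD-complete (Chen et al., 2009).

Given such a game, choose a polynomially bounded perfect square $T$ with $T^\zeta\ge256n^2$, and put $\nu=1/(32n\sqrt T)$. Let the stage payoffs be independent private bits with means $\frac12+\nu A$ and $\frac12+\nu B$. Suppose we obtain a $T^{-1/2-\zeta}$-equilibrium, given as two randomized polynomial-time programs.

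Run each program separately on fair coins in place of its payoffs. Let $p_t$ and $q_t$ be the resulting action distributions in round $t$. The two runs are independent.

For any pair of strategies, the relative entropy of real play with respect to this simulated play is at most $8\nu^2T$. By Pinsker's inequality, their total variation distance is at most $2\nu\sqrt T=1/(16n)$.

Consider the deviation in which Player 1 plays a best response to $q_t$ in each round $t$. Apply the distance bound both to the equilibrium and to this deviation. Player 1's regret at $(p_t,q_t)$ in the game $(A,B)$, averaged over $t$, is then at most
$$\frac{T^{-1/2-\zeta}}{\nu}+\frac{2}{16n}\le\frac1{4n}.$$
The same holds for Player 2, so some $(p_t,q_t)$ is a $1/(2n)$-equilibrium of $(A,B)$.

Polynomially many simulations estimate every $p_t$ and $q_t$ to within $1/(8n)$ in $\ell_1$, with high probability. One of the estimated pairs is then a $1/n$-equilibrium, and we can check each pair directly. ∎

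### 5.5 Summary

| Goal | Achievable error | Lower bound |
|---|---|---|
| egalitarian, without talk | $O(L^4T^{-5/12})$ | $\Omega(L^{-1/4}T^{-5/12})$ |
| egalitarian, with talk | $O(L^4T^{-1/2})$ | $\Omega(T^{-1/2})$ |
| some efficient point, without talk | $O(L^4T^{-1/2})$ | $T^{-1/2-\zeta}$ is PPAD-hard (randomized reductions) |

The first two lower bounds hold for all strategies, regardless of computing power. The hard games depend on $T$, so a particular game may admit a faster rate.

## 6 Future Work

We have determined the worst-case exponent for two players and a known finite horizon. The exact logarithmic factor remains open. We have not treated discounting across rounds, an unknown horizon, or the requirement that threats be credible, and it would be useful to know which of these change the exponent.
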